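# A Derivative-Free BFGS Method for Nonsmooth Symmetric Nonlinear Least Squares with Dimension-Free Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of $f=\frac12\|F\|^2$, where $F$ is locally Lipschitz and its Jacobian is symmetric almost everywhere. The mapping may be nondifferentiable and the residual may be nonzero. We give a deterministic safeguarded BFGS method that uses only values of $F$. If a level set above the initial value is bounded, every accumulation point is Clarke stationary. If the iterates converge to a point near which the Jacobian is Lipschitz, and at which $\nabla^2f$ is positive definite and Hölder continuous, the convergence is Q-superlinear. The optimal value need not be known. For globally Lipschitz $F$, the safeguard finds a $(\delta,\varepsilon)$-Goldstein stationary point in $O(\delta^{-1}\varepsilon^{-2}+\varepsilon^{-3})$ evaluations, independently of the dimension. In a specified range of tolerances and dimensions, the order $\delta^{-1}\varepsilon^{-2}$ is optimal for the finite-difference stopping test that we use, even among randomized methods.

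**Key words:** *symmetric nonlinear least squares, BFGS method, nonsmooth optimization, global convergence, superlinear convergence, evaluation complexity*

**Mathematics Subject Classification:** *65K05, 90C30, 90C56, 90C60*

## 1 Introduction

This paper removes differentiability from the global convergence theory of derivative-free BFGS methods for the symmetric nonlinear least squares problem

$$\min f(x)=\tfrac12\|F(x)\|^2,\qquad x\in R^n. \tag{1.1}$$

We call $F:R^n\to R^n$ *symmetric* if it is locally Lipschitz and its Jacobian $J(x)$ is symmetric for almost every $x$. The equation $F(x)=0$ need not be solvable. Nondifferentiable examples include absolute value systems $F(x)=Ax-|x|-b$ with $A=A^T$, estimating equations for the Huber loss, and gradients of augmented Lagrangians for inequality constraints. The function $f$ can have concave kinks, as it does for $F(x)=1-|x|$, so it need not be weakly convex.

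Li and Fukushima [13] introduced the Gauss-Newton-based BFGS method for smooth symmetric equations, and Gu, Li, Qi and Zhou [8] gave a norm descent version. Zhou [20] extended the approach to nonzero residuals. He proved that $\liminf\|\nabla f(x_k)\|=0$ when the level set is bounded, and he proved superlinear convergence under further conditions. His results have three limitations:

(i) The Jacobian must exist and be Lipschitz continuous.

(ii) There is no bound on the number of evaluations.

(iii) Superlinear convergence requires difference parameters below $\rho_0^k(f(x_k)-f(x^*))$ for some $\rho_0\in(0,1)$, which involves the unknown value $f(x^*)$.

Later complexity bounds for least squares, such as those in [14], also assume a Lipschitz Jacobian. For nondifferentiable $F$ one can turn to methods for general Lipschitz functions. Direct search [1] gives Clarke stationary limits of subsequences, but no dimension-free bound. Quantitative results concern $(\delta,\varepsilon)$-stationary points in the sense of Goldstein [7], defined in Section 2. For a $G$-Lipschitz objective with initial gap $\Delta$, randomized methods find such a point with $O(\Delta G^2\delta^{-1}\varepsilon^{-3})$ gradients [19, 5], or with $n$ times as many function values [12]. Deterministic methods admit no dimension-free bound for this class, even when they receive both values and gradients [9]. See [11] for further lower bounds, and [10] for deterministic bounds that use a directional subgradient oracle and a finite nonconvexity modulus.

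We show that symmetry removes this obstruction. Let $F$ be $M$-Lipschitz, $\|F(x_0)\|\le R$, $\varepsilon\le MR$ and $\delta\le\varepsilon/M^2$. Then a deterministic procedure finds a $(\delta,\varepsilon)$-stationary point of (1.1) with

$$O\!\left(\frac{MR^3}{\delta\varepsilon^2}\right)$$

values of $F$. With $G$ of order $MR$ and $\Delta$ of order $R^2$, this improves the randomized gradient bound by the factor $MR/\varepsilon$, and the randomized derivative-free bound by $nMR/\varepsilon$. For $(\varepsilon,\varepsilon)$-stationarity the order falls from $\varepsilon^{-4}$, or $n\varepsilon^{-4}$ without derivatives, to $\varepsilon^{-3}$. We know of no earlier deterministic dimension-free bound for this class. Using the procedure to safeguard a BFGS iteration gives a method free of limitations (i)–(iii).

Section 2 presents the method and its global convergence. Section 3 proves superlinear convergence. Sections 4 and 5 give upper and lower bounds on the number of evaluations, and Section 6 concludes. Arithmetic is exact throughout.

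## 2 Algorithm and Global Convergence

Let $B(x,\delta)$ be the closed Euclidean ball and $\partial f$ the Clarke subdifferential [4]. The Goldstein subdifferential

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial f(y)$$

is compact and convex, and $\bigcap_{\delta>0}\partial_\delta f(x)=\partial f(x)$. A point $x$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$, and *Clarke stationary* if $0\in\partial f(x)$.

The methods in [13, 8, 20] replace $\nabla f(x)$ by

$$g(x,\lambda)=\frac{F(x+\lambda F(x))-F(x)}{\lambda},\qquad \lambda>0. \tag{2.1}$$

If $J$ is $L$-Lipschitz around the segment from $x$ to $x+\lambda F(x)$, symmetry gives

$$\|g(x,\lambda)-\nabla f(x)\|\le\tfrac12L\lambda\|F(x)\|^2. \tag{2.2}$$

We call $(x,\lambda)$ a *$(\delta,\varepsilon)$-certificate* if

$$\lambda\|F(x)\|<\delta,\qquad \|g(x,\lambda)\|\le\varepsilon. \tag{2.3}$$

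The second inequality is the stopping test used in [20].

In the nonsmooth case (2.2) is unavailable, and we use a potential instead. A symmetric $F$ is the gradient of $\varphi(x)=\int_0^1F(tx)^Tx\,dt$. Indeed, this holds for the mollifications of $F$, which converge to $F$ locally uniformly. Define

$$\Phi_\lambda(x)=\frac{\varphi(x+\lambda F(x))-\varphi(x)}{\lambda}-f(x). \tag{2.4}$$

To explain this choice, suppose that $F$ is $M$-Lipschitz and $\lambda M<1$, and let $\varphi_\lambda$ be the Moreau envelope of $\varphi$ [16]. Then $\Phi_\lambda(x)$ and $g(x,\lambda)$ are exactly the value and gradient of $(\varphi-\varphi_\lambda)/\lambda$ at $x+\lambda F(x)$. Related merit functions are the regularized gap function [6] and the gradient-based Nikaido-Isoda function [15].

We cannot evaluate $\Phi_\lambda$. The following procedure therefore tests the accumulated decrease against $f$, with a slack as in the approximate norm descent rule of [13].

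**Procedure 1.** The input is $(x,\bar\lambda,\tau,\theta)$, with $\bar\lambda,\tau>0$ and $\theta\in(0,1]$. If $F(x)=0$, return $(x,\bar\lambda)$. Otherwise perform runs $i=0,1,2,\dots$ as follows.

(a) Set $\alpha=2^{-i}f(x)/\tau^2$, $\lambda=\min\{\bar\lambda,\theta\sqrt\alpha\}$, $\hat x=x$ and $E=(1+\theta)f(x)$.

(b) Compute $g=g(\hat x,\lambda)$. If $\|g\|\le\tau$, return $(\hat x,\lambda)$.

(c) Set $\hat x:=\hat x-\alpha g$ and $E:=E-\frac12\alpha\|g\|^2$. If $f(\hat x)\le E$, go to (b). Otherwise abandon the run and start the next one.

Any returned pair satisfies

$$\lambda\le\bar\lambda,\qquad \|g(\hat x,\lambda)\|\le\tau,\qquad f(\hat x)\le(1+\theta)f(x). \tag{2.5}$$

**Algorithm 2.1** (The safeguarded derivative-free BFGS method).

*Step 0.* Choose $x_0$, a symmetric positive definite $B_0$, and constants $\lambda_0,\tau_0>0$ and $\theta_0\in(0,1]$. Put
$$\lambda_k=2^{-k}\lambda_0,\qquad \tau_k=2^{-k}\tau_0,\qquad \theta_k=\theta_0/(k+1)^2.$$
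Set $\eta_{-1}=1/2$ and $k=0$.

*Step 1.* Stop if $F(x_k)=0$. Set $\eta=\min\{\eta_{k-1},\lambda_k\}$. While $\|g(x_k,\eta)\|^2<\eta$, replace $\eta$ by $\eta^2$. Then put $\eta_k=\eta$ and $g_k=g(x_k,\eta_k)$.

*Step 2.* Solve $B_kd_k=-g_k$. Let $s_k$ be the positive multiple of $d_k$ whose length is the median of $\|g_k\|^{3/2}$, $\|d_k\|$ and $\|g_k\|^{1/2}$. Compute $\hat g_k=g(x_k+s_k,\eta_k)$.

*Step 3.* If
$$f(x_k+s_k)\le(1+\theta_k)f(x_k)\quad\text{and}\quad\|\hat g_k\|\le\tau_k, \tag{2.6}$$
set $x_{k+1}=x_k+s_k$. Otherwise obtain $x_{k+1}$ from Procedure 1 with input $(x_k,\lambda_k,\tau_k,\theta_k)$.

*Step 4.* Put $y_k=\hat g_k-g_k$. If $y_k^Ts_k>0$, set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.7}$$
Otherwise set $B_{k+1}=B_k$. Increase $k$ by one and go to Step 1.

**Remark 2.2.** The algorithm uses no Lipschitz constant and no optimal value. The loop in Step 1 takes the place of the condition on the difference parameters in [20]. After a total of $m$ squarings we have $\eta\le2^{-2^m}$, so this loop is cheap.

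Define
$$\Omega=\{x:\ f(x)\le e^{2\theta_0}f(x_0)\}.$$

**Assumption 2.3.** The mapping $F$ is symmetric and $\Omega$ is bounded.

Under this assumption, fix $R>0$ with $\|F\|\le R$ on $\Omega$. Let $M\ge R$ be a Lipschitz constant of $F$ on the closed unit neighbourhood of $\Omega$. Then $F$ is $M$-Lipschitz on $B(x,R/M)$ for every $x\in\Omega$.

The next three lemmas hold for any symmetric $F$. The first explains the word certificate.

**Lemma 2.4.** *If $(x,\lambda)$ is a $(\delta,\varepsilon)$-certificate and $F$ is $M$-Lipschitz on $B(x,\delta)$, then $x$ is $(\delta,\varepsilon+M^2\delta/2)$-stationary.*

*Proof.* Put $p=F(x)$. The case $p=0$ is trivial. By the theorems of Rademacher and Fubini, there are arbitrarily small vectors $e$ such that $J$ exists and is symmetric at $x_t=x+e+tp$ for almost every $t\in[0,\lambda]$. At these points $\nabla f=JF$, so

$$\frac{F(x+e+\lambda p)-F(x+e)}{\lambda}
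=\frac1\lambda\int_0^\lambda\nabla f(x_t)\,dt-\frac1\lambda\int_0^\lambda J(x_t)\big(F(x_t)-p\big)\,dt.$$

For small $e$, the first term on the right belongs to $\partial_\delta f(x)$. The second has norm at most $M^2(\|e\|+\lambda\|p\|/2)$. Let $e\to0$. □

The second lemma is the main estimate. It gives descent for $\Phi_\lambda$ with no finite-difference error term.

**Lemma 2.5.** *Let $\|F(x)\|\le2R$, let $F$ be $M$-Lipschitz on $B(x,R/M)$, and let $\lambda M\le1/4$ and $0<\alpha\le1/(16M^2)$. Suppose that one of the following holds:*

(i) *$\alpha\le\lambda/(8M)$;*

(ii) *$J$ is $L$-Lipschitz on that ball and $\alpha\le1/(16M^2+4LR)$.*

*Put $g=g(x,\lambda)$ and $x^+=x-\alpha g$. Then $|\Phi_\lambda-f|\le\lambda Mf$ at both $x$ and $x^+$, and*

$$\Phi_\lambda(x^+)\le\Phi_\lambda(x)-\tfrac12\alpha\|g\|^2. \tag{2.8}$$

*Proof.* Write
$$s=-\alpha g,\qquad z=x+\lambda F(x),\qquad p=F(x^+)-F(x),\qquad u=s+\lambda p.$$
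Then $z+u=x^++\lambda F(x^+)$. In turn, we have $\|z-x\|\le R/(2M)$, $\|g\|\le2MR$, $\|s\|\le R/(8M)$ and $\|u\|\le\frac54\|s\|$. Hence $x^+$, $z$, $z+s$ and $z+u$ all lie in $B(x,R/M)$.

Let $r(a,b)=\varphi(a+b)-\varphi(a)-F(a)^Tb$. When $a$ and $a+b$ lie in this ball, $|r(a,b)|\le M\|b\|^2/2$. The first assertion follows from
$$\Phi_\lambda(a)-f(a)=r(a,\lambda F(a))/\lambda.$$

Since $f(x^+)-f(x)=F(x)^Tp+\frac12\|p\|^2$, definition (2.4) gives

$$\begin{aligned}
\Phi_\lambda(x^+)-\Phi_\lambda(x)
&=\frac{F(z)^Tu+r(z,u)-F(x)^Ts-r(x,s)}{\lambda}-F(x)^Tp-\tfrac12\|p\|^2\\
&=g^Tu-\tfrac12\|p\|^2+\frac{r(z,u)-r(x,s)}{\lambda}.
\end{aligned}$$

Here $g^Tu\le-(1-\lambda M)\alpha\|g\|^2\le-\frac34\alpha\|g\|^2$. It remains to bound the last fraction by $\|s\|^2/(4\alpha)=\alpha\|g\|^2/4$.

In case (i), the fraction is at most
$$\frac{M(\|u\|^2+\|s\|^2)}{2\lambda}\le\frac{2M}{\lambda}\|s\|^2\le\frac{\|s\|^2}{4\alpha}.$$

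In case (ii),
$$r(z,u)-r(z,s)=\int_0^1\big(F(z+s+t\lambda p)-F(z)\big)^T\lambda p\,dt\le\tfrac54\lambda M^2\|s\|^2,$$
$$r(z,s)-r(x,s)=\int_0^1(1-t)\,s^T\big(J(z+ts)-J(x+ts)\big)s\,dt\le\lambda LR\|s\|^2.$$
Since $\frac54M^2+LR\le1/(4\alpha)$, the required bound holds again. □

**Lemma 2.6.** *Let $\|F(x)\|\le R$, and let $F$ be $M$-Lipschitz on $B(y,R/M)$ whenever $f(y)\le(1+\theta)f(x)$. Given $F(x)$, Procedure 1 terminates after at most*

$$16\max\{1,\Lambda R^2/\tau^2\} \tag{2.9}$$

*evaluations, where $\Lambda=\max\{8M/\bar\lambda,\ 64M^2/\theta^2\}$. If $J$ is $L$-Lipschitz on each of these balls, (2.9) also holds with $\Lambda=16M^2+4LR$.*

*Proof.* We may assume $f(x)>0$. In run $i$, each execution of (c) lowers $E$ by more than $2^{-i-1}f(x)$. Initially $E\le2f(x)$, and the run cannot continue once $E<0$. Thus the run has at most $4\cdot2^i$ passes, each costing at most two evaluations.

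We claim that a run with $\alpha\le1/\Lambda$ is never abandoned. In both cases $\alpha\le1/(16M^2)$, so $\lambda M\le\theta/4$. For the first choice of $\Lambda$, we have $\alpha\le\bar\lambda/(8M)$ and $\alpha\le\theta\sqrt\alpha/(8M)$, which gives condition (i) of Lemma 2.5. The second choice gives condition (ii).

The lemma therefore applies at $x$ and at every point that has passed the test in (c). Summing over the steps taken so far, each new point satisfies
$$(1-\lambda M)f(\hat x)\le\Phi_\lambda(\hat x)\le(1+\lambda M)f(x)-\tfrac12\alpha\sum\|g\|^2.$$
Because $(1+\lambda M)/(1-\lambda M)\le1+\theta$, it follows that $f(\hat x)\le E$. This proves the claim.

The index $I$ of the last run consequently satisfies $2^I\le\max\{1,2\Lambda f(x)/\tau^2\}$. All runs together cost at most $16\cdot2^I$ evaluations. □

**Theorem 2.7.** *Let Assumption 2.3 hold. If Algorithm 2.1 stops or remains forever in Step 1, the current iterate is Clarke stationary. Otherwise it generates an infinite sequence in $\Omega$, the values $f(x_k)$ converge, and every accumulation point is Clarke stationary. In the latter case, if $F$ is continuously differentiable, then*
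$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0.$$

*Proof.* By (2.5) and (2.6), $f(x_{k+1})\le(1+\theta_k)f(x_k)$. Since $\sum\theta_k\le2\theta_0$, induction shows that $\{f\le(1+\theta_k)f(x_k)\}\subset\Omega$. Thus every call of Procedure 1 terminates by Lemma 2.6.

If $F(x_k)=0$, then $x_k$ is a global minimizer. If the loop in Step 1 does not end, then $(x_k,\eta)$ is a $(2R\eta,\sqrt\eta)$-certificate for arbitrarily small $\eta$. Lemma 2.4 then gives $0\in\partial f(x_k)$.

Suppose the sequence is infinite. The numbers $f(x_k)/\prod_{j<k}(1+\theta_j)$ are nonincreasing, so $f(x_k)$ converges. In either branch of Step 3, $\|g(x_{k+1},\lambda)\|\le\tau_k$ for some $\lambda\le\lambda_k$. By Lemma 2.4, for all large $k$,

$$x_{k+1}\ \text{ is }\ (2R\lambda_k,\ \tau_k+M^2R\lambda_k)\text{-stationary}. \tag{2.10}$$

Let $\bar x$ be an accumulation point and let $\delta>0$. Along a subsequence, $B(x_{k+1},2R\lambda_k)\subset B(\bar x,\delta)$. Hence $0\in\partial_\delta f(\bar x)$. As $\delta$ is arbitrary, $0\in\partial f(\bar x)$. The last assertion follows from the compactness of $\Omega$ and the continuity of $\nabla f$. □

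## 3 Superlinear Convergence

Smoothness is needed only near the limit.

**Assumption 3.1.** (I) Algorithm 2.1 generates an infinite sequence converging to $x^*$.

(II) Near $x^*$, the Jacobian exists and is Lipschitz, and $f$ is twice differentiable. The matrix $H=\nabla^2f(x^*)$ is positive definite, and $\|\nabla^2f(x)-H\|=O(\|x-x^*\|^\beta)$ for some $\beta\in(0,1]$.

These requirements follow from conditions (I) and (II) of [20, Assumption 3.1]. Condition (III) of that assumption is not needed. We use the following result of Byrd and Nocedal.

**Lemma 3.2** ([2, Theorem 3.2]). *Let $\{B_k\}$ be generated by (2.7) from a symmetric positive definite matrix, using any vectors with $y_k^Ts_k>0$. Suppose that $\sum_k\|y_k-Hs_k\|/\|s_k\|<\infty$ for a symmetric positive definite $H$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\|(B_k-H)s_k\|/\|s_k\|\to0$.*

**Theorem 3.3.** *Let Assumptions 2.3 and 3.1 hold. Then $x_{k+1}=x_k-B_k^{-1}g_k$ for all large $k$, and*
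$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$
*As $k\to\infty$, computing $x_k$ takes at most $3k+O(\log\log(1/\|x_k-x^*\|))$ evaluations of $F$.*

*Proof.* Put $e_k=\|x_k-x^*\|$. Theorem 2.7 gives $\nabla f(x^*)=0$, so $\|\nabla f(x_k)\|$ is of exact order $e_k$. By Step 3 and (2.2), $\|\nabla f(x_{k+1})\|\le\tau_k+O(\lambda_k)$. Thus $e_k=O(2^{-k})$.

We have $g_k=\nabla f(x_k)+O(\eta_k)$ and $0<\eta_k\le\min\{\lambda_k,\|g_k\|^2\}$. Hence $g_k\to0$, the norm $\|g_k\|$ is of exact order $e_k$, and

$$\eta_k=O(e_k^2),\qquad g_k=H(x_k-x^*)+o(e_k). \tag{3.1}$$

For large $k$, Step 2 gives $\|g_k\|^{3/2}\le\|s_k\|\le\|g_k\|^{1/2}$. By (2.2) and Assumption 3.1,
$$\frac{\|y_k-Hs_k\|}{\|s_k\|}=O\Big((e_k+\|s_k\|)^\beta+\frac{\eta_k}{\|s_k\|}\Big)=O(2^{-\beta k/2}).$$
In particular $y_k^Ts_k>0$ eventually. Lemma 3.2 applies from that index on, whether or not the trial steps are accepted.

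It follows that $\|d_k\|$ is of exact order $\|g_k\|$, so $s_k=d_k$ for large $k$. By (3.1),
$$H(x_k+s_k-x^*)=H(x_k-x^*)-g_k+(H-B_k)s_k=o(e_k).$$
Since $f(x)-f(x^*)$ is of exact order $\|x-x^*\|^2$ near $x^*$, we get $f(x_k+s_k)\le f(x_k)$ for large $k$. Also $\|\hat g_k\|=o(e_k)+O(\eta_k)=o(\tau_k)$. Thus (2.6) eventually always holds, and $e_{k+1}=o(e_k)$.

Each late iteration costs three evaluations, plus one for each squaring. If $\eta$ is squared at a late iteration $j<k$, then $\|\nabla f(x_j)\|\le\sqrt\eta+O(\eta)$. Hence $\eta\ge ce_j^2\ge ce_k^2$ for a constant $c>0$. Remark 2.2 now bounds the number of squarings by $O(\log\log(1/e_k))$. □

## 4 Evaluation Complexity

For prescribed tolerances, one call of Procedure 1 is enough. We do not count the evaluation of $F(x_0)$.

**Theorem 4.1.** *Let $F$ be symmetric with $\|F(x_0)\|\le R$.*

(i) *Let $F$ be $M$-Lipschitz on $R^n$, $0<\delta\le R/M$ and $0<\varepsilon\le MR$. With input $(x_0,\delta/(2R),\varepsilon,1)$, Procedure 1 returns a $(\delta,\varepsilon)$-certificate within $1024\,MR^3/(\delta\varepsilon^2)$ evaluations.*

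(ii) *Let $F$ be $M$-Lipschitz on $R^n$, $\delta>0$ and $0<\varepsilon\le MR$. Put $\delta'=\min\{\delta,\varepsilon/M^2\}$. With input $(x_0,\delta'/(2R),\varepsilon/2,1)$, it returns a $(\delta,\varepsilon)$-stationary point within*
$$4096\max\Big\{\frac{MR^3}{\delta\varepsilon^2},\ \frac{M^3R^3}{\varepsilon^3}\Big\}$$
*evaluations.*

(iii) *Let $J$ be $L$-Lipschitz on $R^n$, with $\|J\|\le M$ on $\{\|F\|\le2R\}$. With input $(x_0,\varepsilon/(2LR^2),\varepsilon/2,1)$, it returns a point with $\|\nabla f\|\le\varepsilon$ within $O(1+(M^2+LR)R^2/\varepsilon^2)$ evaluations. The implied constant is absolute.*

*Proof.* In each case (2.5) gives $\|F(\hat x)\|\le\sqrt2R$.

In (i) it follows that $\lambda\|F(\hat x)\|<\delta$. Lemma 2.6 applies with $\Lambda=\max\{16MR/\delta,64M^2\}\le64MR/\delta$.

For (ii), apply (i) with tolerances $(\delta',\varepsilon/2)$, and then Lemma 2.4.

For (iii), put $M'=M+\sqrt{LR}$. Since $M+LR/M'\le M'$, the second part of Lemma 2.6 applies with $M'$ in place of $M$. Inequality (2.2) gives $\|\nabla f(\hat x)\|\le\varepsilon$. □

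Algorithm 2.1 attains the corresponding orders without being told the tolerance or whether $F$ is smooth.

**Theorem 4.2.** *Let Assumption 2.3 hold and let $\varepsilon\in(0,1)$. Algorithm 2.1 produces an $(\varepsilon,\varepsilon)$-stationary iterate within $O(\varepsilon^{-3})$ evaluations. If $J$ is Lipschitz on a neighbourhood of $\Omega$, it produces an iterate with $\|\nabla f\|\le\varepsilon$ within $O(\varepsilon^{-2})$ evaluations.*

*Proof.* In the smooth case, enlarge $M$ so that the balls $B(x,R/M)$, $x\in\Omega$, lie in the given neighbourhood. Let $K$ be the first index with the required property. By (2.10), or by Step 3 and (2.2) in the smooth case, $2^K=O(1/\varepsilon)$.

By Lemma 2.6, Step 3 of iteration $k$ costs $O(4^k(2^k+(k+1)^4))=O(8^k)$ evaluations, and $O(4^k)$ in the smooth case. Summing over $k<K$ gives the stated orders.

Suppose $\eta$ is squared at an iteration $k<K$. Then $(x_k,\eta)$ is a $(2R\eta,\sqrt\eta)$-certificate. Since $x_k$ lacks the required property, Lemma 2.4 or (2.2) forces $\eta\ge c\varepsilon^2$ for a constant $c>0$. By Remark 2.2 there are $O(\log\log(4/\varepsilon))$ squarings. The remaining work is three evaluations per iteration. □

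The constants in this proof depend on $M$, $R$, $\lambda_0$, $\tau_0$, $\theta_0$ and, in the smooth case, $L$. They do not depend on $n$.

## 5 Lower Bounds

In this section a method may be randomized and may query any points. Each query returns the value of $F$ and all derivatives of $F$ that exist at that point.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. In each case below, suppose that $T\ge C$ and $n\ge C\log^2T$, and consider any method making at most $cT$ queries.*

(i) *Let $T=MR^3/(\delta\varepsilon^2)$, where $\delta\le cR/M$ and $\varepsilon\le cMR/\log^3T$. There is an $M$-Lipschitz symmetric $F$ on which the method outputs a $(\delta,\varepsilon)$-certificate with probability at most $1/2$.*

(ii) *Let $T=LR^3/\varepsilon^2$. There is a symmetric $F$, with $J$ $L$-Lipschitz and $\|J\|\le C\sqrt{LR}$ on $\{\|F\|\le2R\}$, on which the method outputs a point with $\|\nabla f\|\le\varepsilon$ with probability at most $1/2$.*

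*In both cases $\|F(0)\|\le R$ and all level sets of $f$ are bounded.*

Part (i) matches Theorem 4.1(i). Part (ii) matches Theorem 4.1(iii) for $M=C\sqrt{LR}$, so the exponent $2$ is optimal in the smooth setting of [20].

The proof reveals information one piece at a time, as do the hidden path and chain constructions in [17, 3]. For related bounds without symmetry, see [18, 21]. Symmetry creates an additional difficulty. One would like to take $F=\nabla(t\,h(y))$ for a hard function $h$, but the derivatives of this mapping grow with $t$. We therefore build $h$ from pieces at separate length scales and, as in classical extension theorems, cut off each piece separately in $t$.

Let $q\ge1$, $N=2^q$ and $\ell_i=2^i/(i+1)^2$. Note that

$$\ell_i\ge\tfrac49,\qquad \tfrac12\le\frac{\ell_{i-1}}{\ell_i}\le2,\qquad \sum_{j>i}\ell_j^{-1}=O(\ell_i^{-1}). \tag{5.1}$$

All implied constants in this section are absolute. Split $y\in R^{n-1}$ into blocks of dimension at least $2q+2$: one block of level $0$, and two blocks of each level $1,\dots,q$. For a block $z$ of level $i$, let $\rho_z=(\ell_i^2+\|z\|^2)^{1/2}$. Put $Q(y)=\sum_z\rho_z$.

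Fix smooth nonincreasing functions on $[0,\infty)$ such that:

- $w=1$ on $[0,1]$ and $w=0$ on $[2,\infty)$;
- $\psi=1$ on $[0,2]$ and $\psi=0$ on $[3,\infty)$;
- $\xi$ is constant near $0$, $\xi'\le-2$ on $[1,31]$, and $\xi=0$ on $[32,\infty)$.

A *hidden point* for a block $z$ of level $i$ is a vector $v$ in the space of that block with $\|v\|\le10\ell_i$. Write $w_v,\psi_v,\xi_v$ for the three functions evaluated at $\|z-v\|/\ell_i$.

Take a complete binary tree of height $q$. We attach functions $G$ and $S$ to each node. Put $A_0=\xi(0)$ and $A_i=2A_{i-1}+2\xi(0)\ell_i$, so that $A_i=O(2^i)$.

Each leaf has its own hidden point $v$ for the block of level $0$, and we set $G=\xi_v$ and $S=w_v$. Each node of height $i\ge1$ has its own hidden points $v,v'$, one for each block of level $i$. If its children carry $(G_1,S_1)$ and $(G_2,S_2)$, set

$$\begin{aligned}
\tilde G&=(1-w_{v'})G_2+w_{v'}A_{i-1}+\ell_i\xi_{v'}\,[\psi_{v'}+(1-\psi_{v'})S_2],\\
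G&=(1-w_v)G_1+w_v(A_{i-1}+\tilde G)+\ell_i\xi_v\,[\psi_v+(1-\psi_v)S_1],\\
S&=w_vw_{v'}.
\end{aligned} \tag{5.2}$$

By induction, $0\le G\le A_i$ and $0\le S\le1$. Define
$$h=A_q-G_{\rm root}+Q.$$
This function is nonnegative and coercive, and $h(0)=O(N)$.

**Lemma 5.2.** *If $S_{\rm root}(y)<1$, then $\|\nabla h(y)\|\ge1/2$.*

*Proof.* Consider a hidden point $v$ for a block $z$ of level $i$, with $r=\|z-v\|/\ell_i>1$. Let $e$ be the unit vector in that block pointing from $z$ to $v$. The derivatives of $w_v,\psi_v,\xi_v$ along $e$ are nonnegative, and

$$\partial_e(\ell_i\xi_v-Q)\ge\tfrac12. \tag{5.3}$$

Indeed, for $r\le31$ the left side is at least $2-1$. For $r\ge31$ we have $-\partial_eQ\ge(r-10)/(r+11)\ge1/2$.

We prove the following by induction on the height $i$. Whenever $S<1$, there is a unit vector $e$ in the blocks of level at most $i$ with $\partial_e(G-Q)\ge1/2$ and $\partial_eS\ge0$. For a leaf this is (5.3). For an internal node, let $r$ refer to $v$. There are three cases.

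*Case 1: $w_v<1$, and either $r\le2$ or $S_1=1$.* The bracket in the formula for $G$ equals $1$. Take $e$ pointing to $v$. Since $A_{i-1}+\tilde G-G_1\ge0$ and $S_1\le1$, we have $\partial_eG\ge\ell_i\partial_e\xi_v$. Now use (5.3). Clearly $\partial_eS\ge0$.

*Case 2: $r>2$ and $S_1<1$.* Here $w_v=0$. Take the vector $e$ given by the first child. Then $\partial_eS=0$ and
$$\partial_eG=\partial_eG_1+\ell_i\xi_v(1-\psi_v)\partial_eS_1\ge\partial_eG_1.$$

*Case 3: $w_v=1$.* Here $\psi_v=1$. With the block of $v$ held fixed, $G-\tilde G$ is constant and $S=w_{v'}<1$. Apply the arguments of Cases 1 and 2 to $\tilde G$, $v'$ and the second child, using $A_{i-1}-G_2\ge0$. □

The recursion (5.2) has the form $G=a_1G_1+a_2G_2+b$, where $a_1=1-w_v$ and $a_2=w_v(1-w_{v'})$. At a leaf put $b=G$. Let $P_\nu$ be the product of the coefficients $a_1,a_2$ along the path from the root to a node $\nu$. Expanding the recursion gives

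$$G_{\rm root}=\sum_{i=0}^qG^{(i)},\qquad G^{(i)}=\sum_{\nu\text{ of height }i}P_\nu b_\nu. \tag{5.4}$$

**Lemma 5.3.** *For $0\le m\le3$, $\|\nabla^mG^{(i)}\|=O(2^i\ell_i^{-m})$. Consequently $\|\nabla h\|=O(q^3)$ and $\|\nabla^2h\|\le C_0$ for an absolute constant $C_0$.*

*Proof.* At height $i$, the function $b_\nu$ is a sum of a bounded number of terms. Each is a coefficient $O(2^i)$ times a bounded number of bounded smooth factors of scale $\ell_i$ or $\ell_{i-1}$. Thus $\|\nabla^mb_\nu\|=O(2^i\ell_i^{-m})$.

At height $j$ we have $a_1,a_2\ge0$ and $a_1+a_2\le1$. Hence $\|\nabla^ma_1\|+\|\nabla^ma_2\|\le(C/\ell_j)^m$ for $0\le m\le3$ and an absolute $C$. Leibniz's rule and induction from the root give, pointwise,
$$\sum_{\nu\text{ of height }i}\|\nabla^mP_\nu\|\le\Big(\sum_{j>i}C/\ell_j\Big)^m=O(\ell_i^{-m}).$$
Another application of Leibniz's rule proves the first assertion. The others follow from $2^i/\ell_i=(i+1)^2$, $\sum_i2^i/\ell_i^2<\infty$, $\|\nabla\rho_z\|\le1$ and $\|\nabla^2\rho_z\|\le1/\rho_z$. □

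Let $\chi$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $D\ge0$ and $x=(t,y)\in R^n$, put

$$\varphi_D(t,y)=(N+A_q)t-\sum_{i=0}^qt\chi\Big(\frac{t}{3D+\ell_i}\Big)G^{(i)}(y)+\sum_zt\chi\Big(\frac{t}{3D+\rho_z}\Big)\rho_z.$$

By (5.1),

$$\varphi_D(t,y)=t\,(N+h(y))\qquad\text{for }|t|\le3D+\tfrac49. \tag{5.5}$$

**Lemma 5.4.** *Let $F=\nabla(\varphi_D+\kappa(t))$, where $\kappa$ is a fixed continuously differentiable function. Choose the hidden points independently and uniformly in their balls. Then, with probability at least $1/2$, a method making fewer than $N$ queries outputs a point with $S_{\rm root}(y)=0$.*

*Proof.* Number the $3N-2$ hidden points recursively in this order: the first subtree, $v$, the second subtree, $v'$. Define $F^{[j]}$ by replacing $w_v$ and $\psi_v$ by zero in (5.4) for all hidden points of index at least $j$.

The mapping $F^{[j]}$ depends only on the first $j$ hidden points. To see this, note that a later point can still appear only through its function $\xi_v$. That function is multiplied by the function $w$ of the preceding point, which has been set to zero. At an internal node this factor occurs in $S_1$ or $S_2$, and at a leaf it occurs in $P_\nu$.

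Say that $y$ *misses* a hidden point $v$ of level $i$ if $\|z-v\|>3\ell_i$ in the corresponding block. If $y$ misses all points of index at least $j$, where $j\le N$, then $F=F^{[j]}$ near $(t,y)$ and $S_{\rm root}(y)=0$.

Fix the random seed of the method, regard its output as a last query, and answer its $j$th query using $F^{[j]}$. This query depends only on the first $j-1$ hidden points. By comparing volumes, it fails to miss a given point of index at least $j$ with probability at most $(3/10)^{2q+2}$. The probability of any such failure is at most $3N^2(3/10)^{2q+2}<1/2$. If no failure occurs, the simulated run is the true run and the conclusion holds. □

*Proof of Theorem 5.1.* Write $F=(F_t,F_y)$ for the components of $F$. We use that the derivatives of order $m\le3$ of $(t,\sigma)\mapsto t\chi(t/\sigma)$ are $O(\sigma^{1-m})$, and that $\|\nabla^m\rho_z\|=O(\rho_z^{1-m})$. Fix an absolute $C_1$ with $N+h(0)\le C_1N$.

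(i) Suppose first that

$$D\ge q^3,\qquad N\ge12C_0D^2. \tag{5.6}$$

By Lemma 5.3, the Hessian of the $i$th term of the first sum in $\varphi_D$ is $O(2^i/\ell_i+D2^i/\ell_i^2)$. The Hessian of a term of level $i$ in the second sum is $O(1+D/\ell_i)$. Thus $\nabla\varphi_D$ is $K$-Lipschitz, where $K=C_2D$ for an absolute $C_2\ge1$.

Let $F=\nabla(\varphi_D+\frac32Kt|t|)$. It is symmetric and $4K$-Lipschitz. Comparing with its value at $(0,y)$ gives
$$F_t\ge N+h(y)+2K|t|,\qquad \|F_y\|\le K|t|\le F_t/2.$$
In particular, the level sets are bounded. Also $\|F(0)\|\le C_1N$.

Suppose $S_{\rm root}(y)=0$ and $\lambda\|F(x)\|<D$. If $|t|>2D$, then $t$ and $t+\lambda F_t$ have the same sign. The $t$-component of $g(x,\lambda)$ therefore has modulus at least $3KF_t-K\|F\|\ge N$.

If $|t|\le2D$, then (5.5) applies at both ends of the difference. The $y$-component of $g(x,\lambda)$ equals
$$F_t\nabla h(y)+(t+\lambda F_t)\,\frac{\nabla h(y+\lambda t\nabla h(y))-\nabla h(y)}{\lambda}.$$
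By Lemmas 5.2 and 5.3, its norm is at least $(N-6C_0D^2)\|\nabla h(y)\|\ge N/4$. Hence no $(D,N/5)$-certificate has $S_{\rm root}(y)=0$.

Now rescale by putting $\tilde F(x)=aF(x/b)$. Its difference quotient is $(a^2/b)\,g(x/b,\lambda a/b)$. Let $N$ be the largest power of two not exceeding $T/(100C_2C_1^3)$, and take
$$D=\frac{5C_1^2N\delta\varepsilon}{R^2},\qquad a=\frac{R}{C_1N},\qquad b=\frac{\delta}{D}.$$
Then $\|\tilde F(0)\|\le R$, and $\tilde F$ has Lipschitz constant $4Ka/b\le M$. Its $(\delta,\varepsilon)$-certificates correspond exactly to the $(D,N/5)$-certificates of $F$.

Moreover, $D$ is of exact order $MR/\varepsilon$, and $N/D^2$ is of exact order $R/(M\delta)$. Thus (5.6) holds when $c$ is small. The construction needs only $n\ge1+(2q+1)(2q+2)$. Lemma 5.4 and averaging over the hidden points prove (i).

(ii) Take $D=0$. The third derivatives of the terms of level $i$ in the two sums are $O(2^i/\ell_i^2)$ and $O(1/\ell_i)$. Hence $\|\nabla^3\varphi_0\|\le K$ for an absolute $K\ge1$.

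Let $F=\nabla(\varphi_0+Kt^3)$. Its Jacobian is $7K$-Lipschitz and $\|F(0)\|\le C_1N$. By (5.5) and Taylor's theorem,
$$F_t\ge N+h(y)+\tfrac52Kt^2,\qquad t\,\partial_tF_t\ge5Kt^2,\qquad \|t\,\partial_tF_y-F_y\|\le\tfrac12Kt^2.$$
Thus the level sets are bounded, and
$$t\,\partial_tf\ge5Kt^2F_t+\|F_y\|^2-\tfrac12Kt^2\|F_y\|\ge5Kt^2F_t-\tfrac1{16}K^2t^4\ge5KNt^2.$$

It follows that $\|\nabla f\|\ge N$ for $|t|\ge1/3$. For $|t|<1/3$, (5.5) gives $\nabla_yf=(F_tI+t^2\nabla^2h)\nabla h$. If $N\ge2C_0$, we conclude that $\|\nabla f\|\ge N/4$ wherever $S_{\rm root}(y)=0$. Also, on $\{\|F\|\le2C_1N\}$,
$$\|J\|\le\|\nabla h\|+7K|t|=O(\sqrt N).$$

Rescale with $a=R/(C_1N)$ and $b=\sqrt{7Ka/L}$. The new Jacobian is $L$-Lipschitz and is $O(\sqrt{LR})$ on $\{\|\tilde F\|\le2R\}$. The gradient lower bound becomes $a^2N/(4b)$, an absolute multiple of $\sqrt{LR^3/N}$. It exceeds $\varepsilon$ for a suitable power of two $N$ of exact order $T$. Lemma 5.4 and averaging finish the proof. □

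## 6 Conclusions

For a symmetric Lipschitz mapping, the Li–Fukushima difference quotient gives exact descent for the auxiliary function (2.4). This yields a deterministic derivative-free BFGS method that converges globally without differentiability and has an evaluation bound independent of the dimension. At smooth nondegenerate limits it converges superlinearly without knowledge of the optimal value.

The lower bound in Theorem 5.1(i) concerns the certificates (2.3). It does not exclude a faster method that reaches Goldstein stationarity in another way, and the exact complexity of that weaker task remains open. We have not studied rounding errors or numerical performance.
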